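# STAGEWISE GREEDY-LIKE PURSUITS WITH AN ERROR BUDGET ARE NOT NEAR-ORACLE DENOISERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Giryes and Elad proposed stagewise versions of Subspace Pursuit and CoSaMP that halt when the residual meets an error budget. They asked whether these inherit the near-oracle denoising guarantee of the original algorithms. We show that they do not, for any budget. On an explicit, nearly tight frame in $\mathbb R^m$ with arbitrarily small coherence, one strong atom plus a weak perturbation can make both algorithms retain a constant fraction of the noise. Consequently, an error bound of $A$ times the model error plus $R\sigma^2$, valid under a restricted isometry condition of order $s$, requires $A(R+s\log m)\gtrsim m$. We prove that this trade-off is attained for unit growth rate and a small isometry constant, when $K\lesssim s\le m^{0.9}$ and $K\log n+\sqrt m\lesssim R\le m$. Here $K$ is the sparsity and $n$ is the number of atoms.

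## 1. INTRODUCTION

Consider recovering a signal $Dx\in\mathbb R^m$ from

$$y=Dx+e,\qquad e\sim N(0,\sigma^2I),\tag{1.1}$$

where $\sigma$ is known and the dictionary $D\in\mathbb R^{m\times n}$ has rank $m$ and unit-norm columns. The representation $x$ is almost $K$-sparse. We write $x_T$ for its $K$ largest entries and call $\|D(x-x_T)\|^2$ the *model error*. The guarantees of interest have the form

$$\|D(\hat x-x)\|^2\le A\,\|D(x-x_T)\|^2+R\sigma^2,\qquad A\ge1.\tag{1.2}$$

Returning $y$ unchanged gives $R\approx m$, so only $R\ll m$ represents substantial denoising.

Giryes and Elad [1] proved (1.2) with $A=O(1)$ and $R=O(K\log n)$ for CoSaMP [2], Subspace Pursuit (SP) [3] and Iterative Hard Thresholding (IHT) [4], under the Restricted Isometry Property (RIP). These methods need $K$ as an input. The same paper therefore introduced stagewise variants, StCoSaMP, StSP and StIHT, which enlarge the support until the residual meets an error budget. It suggested them as a replacement for Orthogonal Matching Pursuit (OMP) and left their denoising guarantee open.

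Since $\|e\|^2$ fluctuates by about $\sqrt m\,\sigma^2$, one might expect the answer $A=O(1)$ and $R\approx K\log n+\sqrt m$. We show that the worst case is far worse. For StSP and StCoSaMP, a bounded $A$ forces $R$ to be of order $m$. This holds for every budget and every fixed growth rate, even under an RIP of order $o(m/\log m)$ with an arbitrarily small fixed constant.

The cause is the pruning step. If the budget is missed narrowly, the support grows past the range covered by the RIP. Least squares then gives huge coefficients to nearly dependent atoms, and these push the correct atom out. In our example it stays out until a constant fraction of the noise has been fitted.

Section 2 recalls the algorithms and earlier results. Section 3 gives the example and the lower bound. Section 4 proves matching guarantees and finds the best budget for mean squared error. Section 5 treats OMP and StIHT, and Section 6 concludes.

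## 2. BACKGROUND

The RIP constant $\delta_s$ is the smallest number such that

$$\|D_S^TD_S-I\|\le\delta_s\quad\text{whenever }|S|\le s.\tag{2.1}$$

The coherence of $D$ is the largest absolute inner product between distinct atoms. By Gershgorin's theorem, $\delta_s$ is at most $s-1$ times the coherence. The benchmark is the following consequence of Theorem 3.1 in [1].

**Theorem 2.1 ([1])** *Run SP, CoSaMP or IHT with cardinality $K$, and assume $\delta_{3K}\le0.139$, $\delta_{4K}\le0.1$ or $\delta_{3K}\le1/\sqrt{32}$, respectively. Then (1.2) holds with $A=O(1)$ and $R=O(K\log n)$, with probability $1-O(1/n)$.*

Algorithm 1 restates the stagewise methods. Ties are broken arbitrarily, and a request for more than $n$ indices returns all of them. Since $D$ has rank $m$, the algorithm always halts. We allow any budget $\tau\ge0$, which includes the choice made in [1]. That paper also suggests hard thresholding the output.

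---

**Algorithm 1** StSP ($\alpha=1$) and StCoSaMP ($\alpha=2$), with growth rate $\beta$

Start with $\ell=0$, $T^0=\emptyset$ and $\hat x^0=0$. While $\|y-D\hat x^\ell\|^2>\tau\sigma^2$, increase $\ell$ by one and do the following.

1. Let $T_\Delta$ index the $\alpha\beta\ell$ largest entries, in magnitude, of $D^T(y-D\hat x^{\ell-1})$.
2. Put $\tilde T=T^{\ell-1}\cup T_\Delta$ and $p=D_{\tilde T}^\dagger y$.
3. Let $T^\ell\subseteq\tilde T$ index the $\beta\ell$ largest entries of $p$ in magnitude.
4. Put $\hat x^\ell=D_{T^\ell}^\dagger y$ for StSP, and $\hat x^\ell=p_{T^\ell}$ for StCoSaMP.

Return $\hat x=\hat x^\ell$.

---

Growing supports also appear in sparsity adaptive matching pursuit [5] and graded hard thresholding pursuit [6]. Under the RIP, bounds of $O(K)$ iterations are known for the latter and for SP and CoSaMP [2, 3, 6, 7]. These analyses keep the support within the range of the RIP.

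The closest statistical results concern stopping rules based on the residual. Blanchard, Hoffmann and Reiß [8] identified an unavoidable term of order $\sqrt m\,\sigma^2$ for truncated SVD. Stankewitz [9] proved an oracle inequality for early-stopped OMP in which the error in guessing the noise energy enters additively. The loss found here comes from a different mechanism and has order $m\sigma^2$.

Below, $C$ and $c$ denote positive absolute constants that may change from line to line. All proofs take $\sigma=1$. We use the chi-square bound [10]

$$P\big(\,|\|e\|^2-m|>2\sqrt{mt}+2t\,\big)\le2e^{-t}.\tag{2.2}$$

Let $\Pi_S$ project onto the span of the atoms in $S$. Applying (2.2) in each such span and taking a union bound gives, with probability at least $1-1/n$,

$$\|\Pi_Se\|^2\le C_1|S|\log n\quad\text{for all }S,\tag{2.3}$$

where $C_1$ is absolute.

## 3. DENOISING LOWER BOUNDS

**Theorem 3.1** *There are absolute constants $C_0,c_0>0$ such that the following holds for all large $m$. Let $L\ge6$ be an even integer divisible by $\beta$, with $C_0L\log m\le c_0m$. There is a dictionary with*

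$$n\le m+\frac m{5L},\qquad \text{coherence at most }\frac1{L-1},\qquad\|DD^T-I\|\le\frac2L,$$

*that has the following property. For each $b\in[C_0L\log m,\,c_0m]$ there is an $x$ whose model error is at most $b\sigma^2$ for every $1\le K\le L$, and an event of probability at least $1-1/m$, on which*

$$0.9m\le\tau\le\frac{\|e\|^2}{\sigma^2}+\frac b3\quad\Longrightarrow\quad\|D(\hat x-x)\|^2\ge\frac{m\sigma^2}6\tag{3.1}$$

*for both StSP and StCoSaMP. This remains true if $\hat x$ is hard thresholded at any level.*

*Proof:* We take $C_0$ large and $c_0$ small. In particular, $L\le m/100$. Put

$$J=\Big\lfloor \frac m{5L}\Big\rfloor,\qquad\eta=60\sqrt{\log m},\qquad a=m^4,\qquad\epsilon=m^{-15}.$$

**The dictionary.** Divide the coordinates into coordinate $0$, then $J$ *bundles* of $L$ coordinates each, and the remaining *plain* coordinates. The bundles occupy between $0.19m$ and $0.2m$ coordinates. Let $f_i$ denote the standard basis vectors. On $\mathbb R^L$ define

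$$u=L^{-1/2}\mathbf 1,\qquad M=I-(1-\epsilon)uu^T,\qquad\kappa=\Big(1-\frac{1-\epsilon^2}L\Big)^{-1/2}\in[1,1.1].$$

Each plain coordinate carries the atom $f_i$. Bundle $j$ carries the $L$ columns of $\kappa M$, which we index by its coordinates. There is also a *spare* atom $u_j$, the copy of $u$ on these coordinates, which we do not count as part of the bundle.

Choose disjoint sets of plain coordinates $P_1,P_2$ and a subset $P_0\subset P_1$, with

$$|P_1|=12L-\beta-1,\qquad|P_2|=12L,\qquad|P_0|=2\beta.$$

Define a vector $v$ with $v_0=0$. It equals $m\eta$ on $P_0$ and $\eta$ on the other plain coordinates. On bundle $j$ it alternates between $\pm(30+3j)\eta$, starting with plus. The last atom is

$$d_0=\gamma f_0+g,\qquad g=v/a,\qquad\gamma=\sqrt{1-\|g\|^2}.$$

For large $m$ we have $\|v\|\le m^2$, so $\|g\|\le m^{-2}$.

There are $m+J$ atoms, all of unit norm. Two atoms in one bundle have inner product of magnitude $\kappa^2(1-\epsilon^2)/L\le1/(L-1)$. All other inner products have magnitude at most $m^{-2}$. The matrix $\kappa^2M^2+uu^T$ has eigenvalues $\kappa^2$ and $1+\kappa^2\epsilon^2$, and $\|d_0d_0^T-f_0f_0^T\|=\|g\|$. This gives the frame bound.

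**The signal and the noise.** Let $Dx=ad_0+h$ with $h=h_1+h_2$, where:

- $h_1$ equals $20\eta$ on $P_1$ and $\eta$ on $P_2$. On the first twelve bundles it equals $\pm2\eta$, with the signs of $v$. It vanishes elsewhere.
- $h_2$ is a positive constant on the plain coordinates outside $P_1\cup P_2$, vanishes elsewhere, and has $\|h_2\|^2=b/2$. Its entries are at most $1$.

We have $\|h_1\|^2\le CL\log m\le b/2$. Since $h$ has mean zero on each bundle, we may take $x_0=a$, with $x_i=h_i$ on plain atoms, $x_i=h_i/\kappa$ on bundles, and zero on spare atoms. For $K\le L$, the $K$ largest entries of $x$ lie in $\{0\}\cup P_1$. Hence the model error is at most $\|h\|^2\le b$.

Let $\bar e_j$ be the mean of $e$ on bundle $j$. We work on the following event.

- **(E1)** The numbers $|e_i|$, $|\langle u_j,e\rangle|$ and $|\langle h_2,e\rangle|/\|h_2\|$ are all at most $3\sqrt{\log m}=\eta/20$.
- **(E2)** Any two of the numbers $0,|\bar e_1|,\dots,|\bar e_J|$ differ by at least $m^{-5}$.
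- **(E3)** The energy of $e$ is at most $2m$ in total, at least $0.18m$ on the bundles, and at most $0.82m$ on the plain coordinates.

Gaussian tail bounds handle (E1), and (2.2) handles (E3). The independent variables $|\bar e_j|$ have densities bounded by $\sqrt L$, so (E2) fails with probability at most $2J^2\sqrt L\,m^{-5}$. The total failure probability is below $1/m$.

Assume the left side of (3.1). Then $\tau\le3m$. Also $\|h+e\|\le2\sqrt m$.

**Least squares.** Let $S$ contain no spare atom, so that its atoms are linearly independent. Put $p=D_S^\dagger y$ and $z=y-p_0d_0$, where $p_0=0$ if $0\notin S$.

Suppose $0\in S$, and write $p_0=a+\omega$. The residual $r$ has norm at most $\|h+e\|$ and is orthogonal to $d_0$. Thus $|r_0|\le\|g\|\|r\|/\gamma\le1$. Since $r_0=e_0-\omega\gamma$, we get $|\omega|\le\eta$. Therefore, off coordinate $0$,

$$z=h+e-\omega g,\qquad\|\omega g\|\le1/m,\qquad|z_i-(h_1)_i|\le\eta/10.\tag{3.2}$$

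If $0\notin S$, then $z=v+h+e$ off coordinate $0$, and this vector has norm at most $2m^2$. In both cases $z$ has mean $\bar e_j$ on bundle $j$.

Given $p_0$, the fit separates over the bundles and the plain coordinates. A plain atom in $S$ receives the coefficient $z_i$. Call a bundle *full* if it is contained in $S$. A full bundle is fitted exactly, and inverting $M$ gives

$$\kappa p_i=z_i+(\epsilon^{-1}-1)\bar e_j.\tag{3.3}$$

If $S$ meets a bundle in a proper subset $Q$, the normal equations on that bundle give

$$\kappa p_i=(Mz)_i+\frac{1-\epsilon^2}{L-(1-\epsilon^2)|Q|}\sum_{k\in Q}(Mz)_k .$$

The sum equals $\epsilon L\bar e_j-\sum_{k\notin Q}(Mz)_k$. Since $\|Mz\|_\infty\le2\|z\|_\infty$ on the bundle, it follows that

$$\kappa|p_i|\le5\max\{|z_k|:k\text{ in the bundle}\}.\tag{3.4}$$

By (E2) and (3.3), coefficients of full bundles exceed $m^9$ in magnitude. When $0\in S$, the coefficients are therefore ranked as follows: *first the full bundles, one whole bundle after another, then $d_0$, then everything else.*

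From now on, $k=\beta\ell$ is the cardinality of the current stage, and $N$ is the number of atoms in full bundles of $\tilde T$. The induction will show that no spare atom is ever selected.

**First phase: the correct atom is lost.** Say that the algorithm is in *state I* if its support consists of $d_0$, some atoms of $P_1$, and some whole bundles among the first twelve.

Initially $\|y\|^2>\tau$. The largest correlation with $y$ belongs to $d_0$, followed by those of $P_0$. Hence stage 1 ends in state I.

In state I, the coefficients of either algorithm come from a fit that includes $d_0$. The residual has $|r_0|\le1$, vanishes on the other retained coordinates, and equals (3.2) elsewhere. Discard coordinate $0$ and the support of $h_1$, which make at most $36L$ coordinates. By (E1),

$$\|r\|^2\ge\|e\|^2-324L\log m-6\sqrt{b\log m}+b/2-1>\|e\|^2+b/3\ge\tau.$$

So the algorithm does not halt in state I. Its absolute correlations, in units of $\eta$, are:

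| Atoms | Correlation |
|---|---|
| Unretained atoms of $P_1$ | at least $19.9$ |
| Unretained atoms of the first twelve bundles | between $1.8$ and $2.5$ |
| Atoms of $P_2$ | between $0.9$ and $1.1$ |
| All others | at most $0.3$ |

Consider a stage with $k\le12L$ that starts in state I. The first three groups contain $36L-k\ge2k$ atoms. Thus $T_\Delta$ is drawn from them in order, and $|\tilde T|=(\alpha+1)k-\beta$. If $k=12L$, then $|\tilde T|\ge1+|P_1|+12L$, so all twelve bundles are full and $N\ge k$.

Suppose $N<k$. Then $k\le12L-\beta$, and so $|P_1|\ge k-1$. Either $\tilde T\subseteq T^{\ell-1}\cup P_1$ or $\tilde T\supseteq P_1$. In both cases, at least $k$ atoms of $\tilde T$ belong to $\{0\}$, to $P_1$ or to full bundles. Coefficients in $P_1$ are at least $19.9\eta$. By (3.2) and (3.4), those in $P_2$ and in partial bundles are at most $10.5\eta$ in magnitude. The stage therefore ends in state I again.

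It follows that $N\ge k$ at some first stage with $k\le12L$. At that stage $\tilde T$ contains a new bundle atom, and hence all of $P_1$. So $3k\ge|P_1|+k$, which gives $k\ge5L$. Pruning now removes $d_0$.

**Second phase: the correct atom stays out.** Say that the algorithm is in *state II* if its last merged set contained $d_0$ and had $N\ge k\ge5L$. The support then consists of whole bundles and at most one *broken* bundle. The residual has $r_0=a\gamma+e_0$, so the algorithm does not halt.

On plain coordinates and unretained bundles, the residual is $v+h+e$. On whole retained bundles it is zero for StSP and $(1+\omega/a)v$ for StCoSaMP. This gives four facts about the absolute correlations.

(a) Every plain atom has correlation at least $0.9\eta$. Outside $P_0$ it is at most $22\eta$.

(b) The atoms of an unbroken bundle $j$ have correlations in $\kappa\eta\,[29.8+3j,\ 32.2+3j]$. These intervals are disjoint. The exception is that atoms retained by StSP have correlation zero.

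(c) Every spare atom has correlation at most $0.2\eta$. Indeed, (3.3) and (3.4) give $\kappa|\hat x_i|\le|\bar e_j|/\epsilon+10m^2$ on bundle $j$. Hence $|\langle u_j,r\rangle|\le2|\langle u_j,e\rangle|+1$.

(d) The atom $d_0$ has correlation at least $a/2$. To see this, write $\langle d_0,r\rangle=\gamma r_0+\langle g,r\rangle$. For StSP, $\langle g,r\rangle=O(1)$. For StCoSaMP there is one further term, $-(\epsilon^{-1}-1)\bar e_j\sum_{i\in Q}g_i$, where $Q$ is the retained part of the broken bundle $j$. The sum is an integer multiple of $\eta/a$. By (E2), this term is zero or exceeds $m^6$ in magnitude, so it cannot cancel $\gamma r_0\approx m^4$.

At the next stage, $k\le JL+\beta\le m/4$, so $T_\Delta$ has fewer elements than there are plain atoms. By (a) and (c), it contains no spare atom, and for StSP it contains no retained atom. Thus $|\tilde T|\ge2k-\beta$ for both algorithms. By (d), only atoms of the broken bundle can outrank $d_0$, so $0\in\tilde T$.

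Suppose $\tilde T$ misses an atom of an unbroken bundle. By (a) and (b), it then contains no plain atom outside $P_0$, and it contains at most one unbroken bundle partially. Consequently,

$$N\ge(2k-\beta)-1-2\beta-2(L-1)\ge2k-5L\ge k.$$

So state II persists until a stage at which $N<k$, and at that stage at least $J-1$ bundles are full. Such a stage must occur because $N\le JL$.

**The last stage.** Pruning now retains all the full bundles and $d_0$. The residual vanishes on these bundles, has $|r_0|\le1$, and equals $0$ or $z_i$ on each plain coordinate. On the remaining bundle, if there is one, its norm is at most $13\eta\sqrt L$ by (3.4). Therefore

$$\|r\|\le\sqrt{0.82m}+\sqrt b+13\eta\sqrt L+2\le\sqrt{0.9m},$$

and the algorithm halts. On the full bundles $D\hat x=y$, so

$$\|D(\hat x-x)\|^2\ge0.18m-9L\log m\ge m/6.$$

A hard threshold that keeps $d_0$ also keeps the full bundles, and the same bound applies. A threshold that removes $d_0$ leaves an error of $a\gamma$ in coordinate $0$. □

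A larger budget avoids this behavior for a given $b$, but it also discards weak signals. Combining the two effects rules out every budget.

**Theorem 3.2** *Take the dictionary of Theorem 3.1, any $1\le K\le L$ and any budget $\tau\ge0$. Suppose that, for every $x$, StSP or StCoSaMP satisfies (1.2) with probability at least $2/3$. Then*

$$A\,(R+L\log m)\ge cm.\tag{3.5}$$

*For $\tau\ge0.9m$, the same holds if the output is hard thresholded.*

*Proof:* If $\tau<0.9m$, take $x=0$. Then $\|D\hat x\|\ge\|e\|-\sqrt{0.9m}$, which forces $R\ge cm$.

Otherwise put $\Delta=(\tau-m)_+$. If $\Delta>0$, take the signal $\sqrt\Delta f_i$ on a plain atom. The algorithm returns zero whenever

$$2\sqrt\Delta\,e_i+\|e\|^2-m\le0.$$

Condition on $e_i$ and apply the central limit theorem to the other coordinates. By the symmetry of $e_i$, this event has probability $1/2+o(1)$, uniformly in $\Delta$. Hence $R\ge\Delta$.

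Now let $b=C_0L\log m+3\Delta$. If $b>c_0m$, then (3.5) follows from $R\ge\Delta$. If not, (3.1) applies whenever $\|e\|^2\ge m$, which has probability $1/2+o(1)$. Thus $Ab+R\ge m/6$, and again (3.5) follows. □

To ensure $\delta_s\le\delta$, it suffices to take $L$ of order $\beta+s/\delta$. For fixed $\beta$ and $\delta$, any guarantee valid under this RIP condition therefore requires $A(R+s\log m)\gtrsim m$. In particular, Theorem 2.1 does not extend to StSP or StCoSaMP.

## 4. MATCHING GUARANTEES

In this section $\beta=1$, and all statements hold for both StSP and StCoSaMP. Write

$$\bar x=x_T,\qquad h=D(x-\bar x),\qquad\xi=h+e,\qquad\nu_k=\max_{|S|\le k}\|D_S^T\xi\|.$$

Thus $y=D\bar x+\xi$. The sequence $\nu_k$ is nondecreasing, and $\nu_k^2/k$ is nonincreasing. The first three lemmas describe the iterates with halting switched off. We begin with a form of the exchange argument used in [2, 3, 6].

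**Lemma 4.1** *At stage $\ell$, let $q=D^T(y-D\hat x^{\ell-1})$. Let $|H|\le\ell$ and $\Omega\supseteq H\cup\tilde T$. For any $z\in\mathbb R^n$, put*

$$\rho_1=\|(q-z_{(T^{\ell-1})^c})_\Omega\|,\qquad\rho_2=\|(p-z)_{\tilde T}\|.$$

*Then*

$$\|z_{\Omega\setminus\tilde T}\|\le\|z_{\Omega\setminus H}\|+\sqrt2\rho_1,\qquad\|z_{\Omega\setminus T^\ell}\|\le\|z_{\Omega\setminus H}\|+\sqrt2(\rho_1+\rho_2).$$

*Proof:* Choose $G\subseteq T_\Delta\setminus H$ with $|G|=|H\setminus\tilde T|$. The selection rule gives $\|q_{H\setminus\tilde T}\|\le\|q_G\|$, so $\|z_{H\setminus\tilde T}\|\le\|z_G\|+\sqrt2\rho_1$. The set $H'=(H\cap\tilde T)\cup G\subseteq\tilde T$ therefore satisfies

$$\|z_{\Omega\setminus H'}\|\le\|z_{\Omega\setminus H}\|+\sqrt2\rho_1.$$

Since $|H'|\le\ell$, pruning gives $\|p_{H'\setminus T^\ell}\|\le\|p_{T^\ell\setminus H'}\|$. In the same way, $\|z_{\Omega\setminus T^\ell}\|\le\|z_{\Omega\setminus H'}\|+\sqrt2\rho_2$. □

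**Lemma 4.2** *Let $k\ge K$ and $\delta_{4k}\le1/32$. At every stage $K\le\ell\le k$, both $\hat x^\ell$ and $p$ lie within $24\nu_k$ of $\bar x$.*

*Proof:* Put $\delta=\delta_{4k}$ and $\nu=\nu_{4k}\le2\nu_k$. For $w=D_S^\dagger y$ with $|S|\le3k$, the normal equations read

$$(\bar x+D^T\xi-w)_S=-\big((D^TD-I)(\bar x-w)\big)_S.\tag{4.1}$$

They imply

$$\|(\bar x-w)_S\|\le\frac{\delta\|\bar x_{S^c}\|+\nu}{1-\delta}.\tag{4.2}$$

Let $\mu_\ell=\|\bar x_{(T^\ell)^c}\|$, and let $\theta_\ell$ be the norm of $\bar x$ after its $\ell$ largest entries are removed. We show by induction that

$$\mu_\ell\le4\theta_\ell+10\nu\qquad(0\le\ell\le k).\tag{4.3}$$

This is clear for $\ell=0$. For $\ell\ge1$, put $\rho=(\delta\mu_{\ell-1}+\nu)/(1-\delta)$. By (4.2), $\rho$ bounds the norm of $\bar x-\hat x^{\ell-1}$ on $T^{\ell-1}$ for both algorithms.

Apply Lemma 4.1 with $z=\bar x$ and $\Omega=T\cup\tilde T$, letting $H\subseteq T$ index the $\min(\ell,K)$ largest entries. We have

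$$\rho_1\le\rho+\delta(\rho+\mu_{\ell-1})+\nu=2\rho.$$

The first conclusion of that lemma and (4.2) give $\rho_2\le(\delta(\theta_\ell+2\sqrt2\rho)+\nu)/(1-\delta)$. The second conclusion then yields

$$\mu_\ell\le2\theta_\ell+\mu_{\ell-1}/10+5\nu.$$

If $H\subseteq T^\ell$, then $\mu_\ell\le\theta_\ell$ and (4.3) holds. Otherwise $\mu_\ell$ is at least the $\ell$-th largest magnitude in $\bar x$, so $\theta_{\ell-1}\le\theta_\ell+\mu_\ell$. The induction hypothesis now gives

$$\mu_\ell\le2\theta_\ell+0.4(\theta_\ell+\mu_\ell)+6\nu,$$

which is (4.3). For $\ell\ge K$ we have $\theta_\ell=0$, and (4.2) finishes the proof. □

In particular, when $\xi=0$ and $\delta_{4K}\le1/32$, stage $K$ recovers $\bar x$ exactly. Later stages fit the noise at a definite rate.

**Lemma 4.3** *There is an absolute $\delta_0\in(0,1/32]$ such that, if $\ell\ge2K$ and $\delta_{4\ell}\le\delta_0$, then*

$$\|y-D\hat x^\ell\|^2\le\|\xi\|^2-\nu_\ell^2/4.$$

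*Proof:* Put $\delta=\delta_{4\ell}$ and $z=\bar x+D^T\xi$. Let $H$ be the union of $T$ and the positions of the $\ell-K$ largest entries of $D^T\xi$. Take $\Omega=H\cup\tilde T$, so that $|\Omega|\le4\ell$.

By Lemma 4.2 and (4.1), each least-squares solution computed at stage $\ell-1$ or $\ell$ agrees with $z$ on its index set up to an error of norm $C\delta\nu_\ell$. Moreover,

$$q=z-\hat x^{\ell-1}+(D^TD-I)(\bar x-\hat x^{\ell-1}).$$

Hence $\rho_1,\rho_2\le C\delta\nu_\ell$, and Lemma 4.1 gives

$$\|(z-\hat x^\ell)_\Omega\|\le\|(D^T\xi)_{\Omega\setminus H}\|+C\delta\nu_\ell.$$

The first term on the right is at most $2\nu_\ell$. Expanding the residual and using the RIP, we obtain

$$\begin{aligned}\|y-D\hat x^\ell\|^2-\|\xi\|^2&\le\|(z-\hat x^\ell)_\Omega\|^2-\|(D^T\xi)_\Omega\|^2+\delta\|\bar x-\hat x^\ell\|^2\\&\le-\|(D^T\xi)_H\|^2+C\delta\nu_\ell^2.\end{aligned}$$

Finally, $\|(D^T\xi)_H\|^2\ge\nu_{\ell-K}^2\ge\nu_\ell^2/2$. □

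**Lemma 4.4** *Let $\sigma=1$, $s\ge2K$ and $\delta_{4s}\le\delta_0$. If $\|\xi\|^2-\nu_s^2/4\le\tau$, the algorithm halts by stage $s$, and*

$$\|D(\hat x-\bar x)\|\le\sqrt{(\tau-\|\xi\|^2)_+}+C\sqrt{(\|\xi\|^2-\tau)_+}+C\nu_K.$$

*Proof:* By Lemma 4.3, the halting stage $\ell$ is at most $s$. Let $E$ denote the left side. If $\ell\le2K$, the halting condition gives

$$E^2\le\tau-\|\xi\|^2+2\langle\xi,D(\hat x-\bar x)\rangle\le\tau-\|\xi\|^2+3\nu_{3K}E,$$

which implies the claim. If $\ell>2K$, stage $\ell-1$ missed the budget, so Lemma 4.3 gives $\nu_{\ell-1}^2\le4(\|\xi\|^2-\tau)$. By Lemma 4.2, $E\le C\nu_{\ell-1}$. □

**Theorem 4.5** *Let $\beta=1$, $2K\le s\le n/4$, $\delta_{4s}\le\delta_0$ and $t\ge1$. Use a budget $\tau=m+\Delta$ with $K\log n+14\sqrt{mt}\le\Delta\le m$. For every $x$, with probability at least $1-5e^{-t}$,*

$$\|D(\hat x-x)\|^2\le\frac{Cm}{\Delta+s\log(n/s)}\,\|D(x-x_T)\|^2+C\Delta\sigma^2.\tag{4.4}$$

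*Proof:* Put $W=s\log(n/s)$, and define $\nu_k(e)$ like $\nu_k$ with $e$ in place of $\xi$. The variable $\nu_s(e)$ is the maximum of $\langle e,Dw\rangle$ over $s$-sparse unit vectors $w$. By the RIP and the Sudakov–Fernique inequality [11], its mean is at least a constant times the mean norm of the $s$ largest of $n$ independent standard normals. Thus

$$c\sqrt W\le\mathbb E\,\nu_s(e)\le\sqrt{2m}.$$

In particular, $\Delta+W\le Cm$.

By (2.2) and Gaussian concentration [11], the following hold together with probability at least $1-5e^{-t}$:

$$|\|e\|^2-m|\le4\sqrt{mt},\qquad|\langle e,h\rangle|\le\sqrt{2t}\,\|h\|,$$

$$\nu_K(e)\le C\sqrt{K\log n}+2\sqrt t,\qquad\nu_s(e)\ge c\sqrt W-2\sqrt t.$$

Also $|\nu_k-\nu_k(e)|\le2\|h\|$ for $k\le s$. Therefore $|\|\xi\|^2-m|\le2\|h\|^2+6\sqrt{mt}$, and

$$\|\xi\|^2-\nu_s^2/4\le m+3\|h\|^2+\Delta/2-cW.$$

If $\|h\|^2$ is at most a small constant times $\Delta+W$, Lemma 4.4 applies and bounds the squared error by $C(\|h\|^2+\Delta)$. Otherwise, the halting condition alone bounds it by $(\|e\|+\sqrt\tau)^2\le14m$. Both bounds imply (4.4). □

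Theorems 3.2 and 4.5 match. Consider all dictionaries with $n\le m^2$ and $\delta_{4s}\le\delta_0$, where $2K\le s\le m^{0.9}$, and let $C(K\log m+\sqrt m)\le R\le m$. The smallest $A\ge1$ for which some budget guarantees (1.2) with probability $2/3$ is

$$A\asymp\frac{m}{R+s\log m}.\tag{4.5}$$

When the model error is known to be small, we can also find the leading constant of the best mean squared error.

**Theorem 4.6** *Fix $K$ and let $\beta=1$. Let $\mathcal R_m(\tau)$ be the supremum of $\mathbb E\|D(\hat x-x)\|^2/\sigma^2$ over dictionaries with $n\le m^2$ and $\delta_{8K}\le\delta_0$, and over $x$ with model error at most $\sigma^2\log^2m$. As $m\to\infty$,*

$$\inf_\tau\mathcal R_m(\tau)=(1+o(1))\sqrt{2m\log m},\qquad\text{whereas}\qquad\mathcal R_m(m)\ge\Big(\frac1{12}-o(1)\Big)m.$$

*Proof:* Put $\Lambda=\sqrt{2m\log m}$ and fix a small $\zeta>0$.

For the upper bound, take $\tau=m+(1+\zeta)\Lambda$. By (2.2) and a Gaussian tail bound for $\langle e,h\rangle$, the event $\|\xi\|^2>\tau$ has probability $o(m^{-1/2})$. The squared error never exceeds $(\|e\|+\sqrt\tau)^2$, so this event contributes $o(\sqrt m)$.

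On its complement, Lemma 4.4 with $s=2K$ bounds the error by $\sqrt{\tau-\|\xi\|^2}+C\nu_K+\|h\|$. We have

$$\mathbb E(\tau-\|\xi\|^2)_+\le(1+\zeta)\Lambda+O(\sqrt m),\qquad\mathbb E\,\nu_K^2=O(\log^2m).$$

Minkowski's inequality gives $\mathcal R_m(\tau)\le(1+\zeta+o(1))\Lambda$.

For the lower bound, use Theorem 3.1 with a large constant $L$ and $b=\log^2m$. There are three ranges of budgets.

- If $\tau<0.9m$, the zero signal gives $\mathcal R_m(\tau)\ge cm$.
- If $0.9m\le\tau\le m+(1-\zeta)\Lambda$, then $\mathcal R_m(\tau)\ge\frac m6\big(P(\|e\|^2\ge\tau)-1/m\big)$. By Cramér's moderate deviation theorem, the probability is at least $m^{-(1-\zeta)^2/2-o(1)}$, so $\mathcal R_m(\tau)/\Lambda\to\infty$. At $\tau=m$ the probability tends to $1/2$, which proves the second claim.
- If $\tau>m+(1-\zeta)\Lambda$, a single atom of energy $(1-2\zeta)\Lambda$ is estimated by zero with probability $1-o(1)$.

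Letting $\zeta\to0$ completes the proof. □

The obstruction disappears if the budget is replaced by a penalty of the kind used in [12]. Run all $n$ stages, and choose $\hat\ell$ to minimize $\|y-D\hat x^\ell\|^2+\lambda\ell$, where $\lambda=4C_1\sigma^2\log n$. Put $E_\ell=\|D(\hat x^\ell-x)\|$. On the event (2.3),

$$E_{\hat\ell}^2\le E_K^2+2\langle e,D(\hat x^{\hat\ell}-\hat x^K)\rangle+\lambda(K-\hat\ell)\le\tfrac32E_K^2+\tfrac12E_{\hat\ell}^2+2\lambda K.$$

If $\delta_{4K}\le1/32$, Lemma 4.2 now gives (1.2) with $A=O(1)$ and $R=O(K\log n)$. This rule does not need $K$, but it computes the whole path.

## 5. COMPARISON WITH OMP AND STAGEWISE IHT

OMP never removes an atom, and it denoises the input of Theorem 3.1.

**Proposition 5.1** *Take $D$ and $x$ from Theorem 3.1, and run OMP with a budget $m\le\tau\le3m$. With probability $1-O(1/m)$, its squared error is at most $C(b+\sqrt{m\log m})\,\sigma^2\log m$.*

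*Proof:* OMP selects $d_0$ first, leaving a residual of norm at most $\|h+e\|$. Until it halts, each further step lowers the residual energy by at least

$$\|D^Tr\|_\infty^2\ge(1-2/L)\|r\|^2/n\ge1/2.$$

Its final support $S$ therefore satisfies $|S|\le2+2(\|h+e\|^2-m)_+$. With probability $1-O(1/m)$ this is at most $C(b+\sqrt{m\log m})$. The squared error equals $\|(I-\Pi_S)h\|^2+\|\Pi_Se\|^2$, and (2.3) applies. □

For example, take $L$ fixed, $\tau=m$ and $b=m^{2/3}$. With probability tending to one, OMP has squared error $O(m^{2/3}\log m)\sigma^2$, while StSP and StCoSaMP have at least $m\sigma^2/6$.

StIHT uses the same halting rule with the update

$$\hat x^\ell=[\hat x^{\ell-1}+D^T(y-D\hat x^{\ell-1})]_{\beta\ell},$$

where $[\cdot]_k$ keeps the $k$ largest entries. It fails for a simpler reason: its support keeps growing while its coefficients converge.

**Proposition 5.2** *Let $0<\delta<1$, $\beta\ge1$ and $\tau>0$. There is a square dictionary with $\delta_m=\delta$ such that, for $x=(a,a,0,\dots,0)$, the output of StIHT without final thresholding has squared error at least $\sum_{i\ge3}e_i^2$, with probability tending to one as $a\to\infty$.*

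*Proof:* Start from the identity matrix, with columns $f_1,\dots,f_m$, and replace its second column by $\delta f_1+\sqrt{1-\delta^2}f_2$. Fix $e$. The least-squares coefficients of the first two atoms are $p=(a,a)+O(1)$.

Before thresholding, each update swaps the two entries of $\hat x_{\{1,2\}}-p$ and multiplies them by $-\delta$. For large $a$, both atoms are retained whenever $\beta\ell\ge2$. Dropping one of them at stage 1 only increases the deviation. Hence the residual at stage $\ell$ has norm at least $\sqrt{1-\delta}\,\delta^\ell\|p\|_\infty$.

For large $a$ the algorithm therefore runs for at least $m$ stages. From then on $\hat x_i=e_i$ for all $i\ge3$. The residual tends to zero, so the algorithm eventually halts. □

## 6. CONCLUSION

The question left open in [1] has a negative answer: with an error budget, none of the three stagewise algorithms satisfies the near-oracle guarantee under the RIP. For StSP and StCoSaMP with unit growth rate and a small RIP constant, (4.5) gives the best guarantee of the form (1.2), up to constants, in the stated range.

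These are worst-case statements for large $m$, so they do not conflict with the experiments in [1]. The example of Section 3 uses a polynomially large signal-to-noise ratio and a representation that is only almost sparse. We do not know whether the same failure can occur for exactly sparse representations in nearly tight frames that satisfy the RIP.
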